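# Sharp dependence exponents in Rio's Berry-Esseen theorem. Upper bounds and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded, centered, stationary sequence whose partial sums have a variance growing at least linearly. Let $\varphi_k$ be the uniform coefficient of dependence between the past and $k$ points in the future. By a theorem of Rio, the Berry-Esseen rate $n^{-1/2}$ holds if $\sum n\varphi_3(n)$ is finite. For every $k$, we find the exponents $a$ for which $\varphi_k(n)=O(n^{-a})$ implies this rate. If $3\le k<\infty$, the condition is $a>(1+\sqrt2)/2$. If $k=\infty$, it is $a>1$. If $k\le2$, no exponent suffices: a factor $\ln n$ may be lost along a subsequence even when $\varphi_2(3)=0$. For $2\le k<\infty$ and $1/2<a<(1+\sqrt2)/2$, the worst rate is exactly $n^{-a(2a-1)/(2a+1)}$.

*Mathematics Subject Classifications (2020):* 60F05, 60G10, 60G42

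*Key words or phrases:* Dependence coefficients – Berry-Esseen inequality – Stationary sequences – Martingales – Lower bounds

## 1. Introduction and definitions

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of bounded and centered real random variables. Put $\mathcal M_i=\sigma(X_j,j\le i)$, $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$, $S_n=X_1+\dots+X_n$ and $\sigma_n=\|S_n\|_2$. We call the sequence *admissible* if, in addition, $\liminf\sigma_n^2/n>0$. With $\Phi$ the standard normal distribution function, we study

$$\Delta_n=\sup_{x\in\mathbb R}|\mathbb P(S_n\le x\sigma_n)-\Phi(x)|.$$

Write $\Lambda_1(\mathbb R^l)$ for the functions that are 1-Lipschitz for the $\ell^1$ distance. Following Rio (1996), Dedecker and Prieur (2005, Section 7) measure dependence by

$$\varphi_k(n)=\max_{1\le l\le k}\frac1l\ \sup_{n\le j_1<\dots<j_l}\ \sup_{f\in\Lambda_1(\mathbb R^l)}\|\mathbb E_0f(X_{j_1},\dots,X_{j_l})-\mathbb Ef(X_{j_1},\dots,X_{j_l})\|_\infty$$

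and $\varphi_\infty(n)=\sup_k\varphi_k(n)$. They bound these coefficients for iterated random functions, contracting Markov kernels and expanding maps. Their Theorem 3, which is Rio's theorem in this notation, gives $\Delta_n=O(n^{-1/2})$ for admissible sequences such that

$$\sum_{n>0}n\,\varphi_3(n)<\infty. \tag{1.1}$$

In their examples the bounds on $\varphi_k$ have the same order for all $k$. It is therefore natural to ask whether three points are needed in (1.1), and whether more points allow a slower decay. Theorems 1 to 4 below settle both questions for polynomial rates.

**Corollary 1.** *Let $1\le k\le\infty$ and $a>0$. The bound $\Delta_n=O(n^{-1/2})$ holds for every admissible sequence with $\varphi_k(n)=O(n^{-a})$ if and only if*

$$3\le k<\infty\ \text{ and }\ a>\frac{1+\sqrt2}2,\qquad\text{or}\qquad k=\infty\ \text{ and }\ a>1.$$

Condition (1.1) corresponds to $a>2$, and we know of no earlier improvement of this exponent for these coefficients. Le Borgne and Pène (2005) adapted Rio's method to quasi-hyperbolic systems. For recent work on mixing sequences, see Hafouta and Leppänen (2026). Dedecker, Merlevède and Rio (2009) obtained rates in minimal distances from bounds on $\mathbb E_0(S_n)$ and $\mathbb E_0(S_n^2)$. Their conditions are in $\mathbb L^p$ rather than $\mathbb L^\infty$, and give at best $n^{-1/4}\sqrt{\ln n}$ for the uniform distance.

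The closest sharp results are those of Jirak (2023, 2026), for functions of iid innovations. Let $\theta_r$ be the effect in $\mathbb L^3$ of resampling the innovations at lag $r$. Jirak (2026) obtains the rate $n^{-1/2}$ when $\sum\sqrt r\,\theta_r<\infty$, and shows that the power $1/2$ cannot be lowered. Our upper bounds assume no representation by innovations. Like his examples, our first example is built from nonlinear functions of moving sums over dyadic windows, and the obstruction is a large third moment. Its new feature is the use of two different time scales in each term.

These two scales explain informally the number $(1+\sqrt2)/2$. A conditional mean of size $\ell^{-a}$, driven by the last $\ell$ observations, creates $\ell$ covariances of size $\ell^{-a-1/2}$. It thus changes the variance per unit of time by $\ell^{1/2-a}$. A fixed number of future points sees only the individual covariances, so the sign of this change may persist for a time $L$ with $L^{-a}=\ell^{-a-1/2}$. If this sign is correlated with the partial sums, it creates a third moment $\ell^{1/2-a}\sqrt L$ per unit of time. The sum of these terms over dyadic $\ell$ is finite exactly when $(2a-1)^2>2$.

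In Section 2 we derive a Berry-Esseen inequality from bounds on two or three conditional moments. Section 3 contains the upper bounds, with separate exponents for $\varphi_1$ and $\varphi_2$. Section 4 contains the examples. One point is left open. At $a=(1+\sqrt2)/2$ we show that the worst rate lies between $n^{-1/2}\ln n$ and $n^{-1/2}(\ln n)^2$, but we do not determine the power of the logarithm.

Throughout, $\mathbb D=\{1,2,4,\dots\}$ and $T$ is the shift on the canonical space. The positive constants $c,C$ may change from line to line.

## 2. From conditional moments to the uniform distance

**Proposition 1.** *Let $D_0$ be bounded and $\mathcal M_0$-measurable, and let $W_m=\sum_{i=1}^mD_0\circ T^i$. Assume that*

$$\sup_{m\ge1}\big\|\mathbb E_0\exp(\lambda|W_m|/\sqrt m)\big\|_\infty<\infty\quad\text{for every }\lambda>0. \tag{2.1}$$

*Let $q\in\{2,3\}$, $\eta>0$, $\mu_1=0$, $\mu_2>0$ and $\mu_3\in\mathbb R$. Assume that*

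$$\|\mathbb E_0(W_m^j)-\mu_jm\|_\infty\le Cm^{j/2-\eta}\quad\text{for }1\le j\le q\text{ and }m\in\mathbb D. \tag{2.2}$$

*Put $\delta_m=\sum_{L\in\mathbb D,L\le m}(L/m)^{(q-1)/2}L^{-\eta}$. Then*

$$\sup_x|\mathbb P(W_n\le x\sqrt{\mu_2n})-\Phi(x)|\le\frac C{\sqrt n}\sum_{m\in\mathbb D,\,m\le n}\sqrt m\,\delta_m. \tag{2.3}$$

*Remark 1.* For $q=2$, the bound is of order $n^{-\eta}$ if $\eta<1/2$, of order $n^{-1/2}(\ln n)^2$ if $\eta=1/2$, and of order $n^{-1/2}\ln n$ if $\eta>1/2$. For $q=3$ and $\eta>1/2$, it is of order $n^{-1/2}$.

*Remark 2.* Step 3 below is a block version of the composition method of Bergström (1944), used for dependent variables by Bolthausen (1982) and Rio (1996). Comparison variables with a Gaussian part and a prescribed third moment are also a known device; see Dedecker and Rio (2008).

*Proof of Proposition 1.* By scaling, take $\mu_2=2$. Let $Y$ be the sum of a standard normal variable and an independent two-valued variable with first three moments $0,1,\mu_3$. Let $V_m$ be a sum of $m$ independent copies of $Y$. Then $\mathbb E(V_m^j)=\mu_jm$ for $j\le3$, and $V_m$ satisfies (2.1). Let $N_s$ have law $\mathcal N(0,s)$. Auxiliary variables appearing in the same sum are independent of each other and of $(W_m)$.

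*Step 1: Laplace transforms.* For $z\in\mathbb C$, put $\chi(z)=\mathbb Ee^{zY}$ and $F_m(z)=\mathbb E_0e^{zW_m}-\chi(z)^m$. Write $F_m=P_m+R_m$, where $P_m$ is the Taylor polynomial of degree $q$ at $0$. It has no constant term, and by (2.2) its coefficient of $z^j$ is bounded by $Cm^{j/2-\eta}$. Conditioning on $\mathcal M_m$ gives

$$F_{2m}=\mathbb E_0(e^{zW_m}\,F_m\circ T^m)+\chi^mF_m.$$

Hence $R_{2m}=\mathbb E_0(e^{zW_m}R_m\circ T^m)+\chi^mR_m+Q_m$, where $Q_m$ is obtained from $\mathbb E_0(e^{zW_m}P_m\circ T^m)+\chi^mP_m$ by removing its Taylor polynomial of degree $q$.

Suppose that $|\Re z|\le m^{-1/2}$. By (2.1) and the inequality $|e^w-\sum_{i\le r}w^i/i!|\le|w|^{r+1}e^{|\Re w|}$, we have $|Q_m|\le Cm^{-\eta}(|z|\sqrt m)^{q+1}$. By (2.1) again, $\mathbb E_0|e^{zW_m}|$ and $|\chi^m|$ are at most $1+C|\Re z|\sqrt m$. Therefore

$$\|R_{2m}(z)\|_\infty\le2\big(1+C|\Re z|\sqrt m\big)\|R_m(z)\|_\infty+Cm^{-\eta}(|z|\sqrt m)^{q+1}.$$

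Fix $m\in\mathbb D$ and iterate this inequality over the lengths $L=1,2,4,\dots,m/2$, starting from $|R_1(z)|\le C|z|^{q+1}$. The product of the factors $1+C\sqrt{L/m}$ is bounded, so that $|R_m(z)|\le C\delta_m(|z|\sqrt m)^{q+1}$. Since $\delta_m\ge m^{-\eta}$, we get, almost surely,

$$|F_m(z)|\le C\delta_m|z|\sqrt m\,(1+|z|\sqrt m)^q\quad\text{whenever }|\Re z|\le m^{-1/2}. \tag{2.4}$$

*Step 2: a localized bound.* Put $h_m(x)=\mathbb P(W_m+N_m\le x|\mathcal M_0)-\mathbb P(V_m+N_m\le x)$. Then

$$\int e^{zx}h_m(x)\,dx=-z^{-1}F_m(z)e^{mz^2/2}.$$

By (2.4), the modulus of the right-hand side has integral at most $C\delta_m$ on each of the lines $\Re z=\pm m^{-1/2}$. Fourier inversion on these lines gives

$$|h_m(x)|\le C\delta_me^{-|x|/\sqrt m}\quad\text{for all }x,\text{ almost surely}. \tag{2.5}$$

*Step 3: replacing blocks.* Let $d(r,s)=\sup_x|\mathbb P(W_r+N_s\le x)-\mathbb P(V_r+N_s\le x)|$. Take $m\in\mathbb D$ with $m\le\min(r,s)$, and replace the last $m$ summands of $W_r$ by $V_m$. The variable $V_m$ has a Gaussian component of variance $m$. Applying (2.5) conditionally on $\mathcal M_{r-m}$, we obtain

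$$d(r,s)\le d(r-m,s+m)+C\delta_m\sup_x\mathbb E\,g(x-W_{r-m}-N_{s-m}),$$

where $g(y)=e^{-|y|/\sqrt m}$. Since $g(y)\le C\,\mathbb Eg(y-N_{2m})$, we may replace $N_{s-m}$ by $N_{s+m}$ in the last term. The function $g$ has variation $2$ and integral $2\sqrt m$, and the density of $V_{r-m}+N_{s+m}$ is at most $(r+s)^{-1/2}$. Thus

$$d(r,s)\le(1+C\delta_m)\,d(r-m,s+m)+C\delta_m\sqrt{m/(r+s)}.$$

Start from $(r,s)=(n,1)$, and take $m=s$ as long as $s\le r$. Then exhaust the remaining $r$ by its binary expansion. The sum $r+s$ stays equal to $n+1$, each $m\in\mathbb D$ is used at most twice, and we end at $d(0,n+1)=0$. Since $\sum_{m\in\mathbb D}\delta_m<\infty$, it follows that $d(n,1)\le Ce_n$, where $e_n=n^{-1/2}\sum_{m\in\mathbb D,m\le n}\sqrt m\,\delta_m\ge n^{-1/2}$.

*Step 4: removing $N_1$.* By the classical Berry-Esseen theorem for $V_n$, the law of $W_n+N_1$ is within $Ce_n$ of $\mathcal N(0,2n)$ in uniform distance. Hence, for any interval $I$ of length one,

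$$\mathbb P(W_n\in I)\le C\,\mathbb P(W_n+N_1\in I+[-1,1])\le Ce_n.$$

Consequently $|\mathbb P(W_n\le x)-\mathbb P(W_n+N_1\le x)|\le Ce_n\mathbb E(1+|N_1|)$, which proves (2.3). □

## 3. Upper bounds for $\varphi$-dependent sequences

**Theorem 1.** *Let $(X_i)$ be admissible, with $\varphi_1(n)=O(n^{-a})$ and $\varphi_2(n)=O(n^{-b})$, where $a>1/2$ and $0<b\le a$. Put*

$$\rho=b\,\frac{2a-1}{2a+1}. \tag{3.1}$$

1. *If $\rho<1/2$, then $\Delta_n=O(n^{-\rho})$.*
2. *If $\rho=1/2$, then $\Delta_n=O(n^{-1/2}(\ln n)^2)$.*
3. *If $\rho>1/2$, that is if $(2a-1)(2b-1)>2$, then $\Delta_n=O(n^{-1/2}\ln n)$.*
4. *If $\rho>1/2$ and $\varphi_3(n)=O(n^{-b'})$ for some $b'>0$, then $\Delta_n=O(n^{-1/2})$.*

**Theorem 2.** *If $(X_i)$ is admissible and $\varphi_\infty(n)=O(n^{-a})$ for some $a>1$, then $\Delta_n=O(n^{-1/2})$.*

*Remark 3.* Monomials are Lipschitz on bounded sets. Hence, for $k\le3$ and $n\le j_1\le\dots\le j_k$,

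$$\|\mathbb E_0(X_{j_1}\cdots X_{j_k})-\mathbb E(X_{j_1}\cdots X_{j_k})\|_\infty\le C\varphi_k(n). \tag{3.2}$$

The proof of Theorem 1 uses the coefficients only through (3.2).

*Remark 4.* When $a>1$, the decomposition in Section 3.2 shows that admissibility is equivalent to Rio's assumption $\limsup\sigma_n=\infty$.

### 3.1. Conditional variances

**Lemma 1.** *If $\varphi_1(n)=O(n^{-a})$ with $a>1/2$, then $W_m=S_m$ satisfies (2.1).*

**Lemma 2.** *Under the assumptions of Theorem 1, $\sigma_n^2/n$ has a limit $\sigma^2$, and*

$$\|\mathbb E_0(S_j^2-S_{j-1}^2)-\sigma^2\|_\infty\le Cj^{-\rho}\quad\text{for }j\ge1.$$

Lemma 1 is a conditional form of an inequality of Peligrad, Utev and Wu (2007), and we use a dyadic decomposition of the same kind.

*Proof of Lemma 1.* Put $u_m=\sum_{j\le m}j^{-a}$. For $L\in\mathbb D$, let $\Sigma_L=\sum_{i=1}^m\mathbb E_{L\lfloor(i-1)/L\rfloor}(X_i)$. Then $S_m-\Sigma_1$ is a sum of $m$ bounded martingale differences. Grouping the indices in blocks of length $2L$ shows that $\Sigma_L-\Sigma_{2L}$ is a sum of at most $m/L$ martingale differences bounded by $Cu_L$. For $L\ge m$, $|\Sigma_L|=|\mathbb E_0S_m|\le Cu_m\le C\sqrt m$. Azuma's inequality, applied conditionally on $\mathcal M_0$, gives for all $p\ge1$

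$$(\mathbb E_0|S_m|^p)^{1/p}\le C\sqrt{pm}\Big(1+\sum_{L\in\mathbb D}\frac{u_L}{\sqrt L}\Big)\le C\sqrt{pm}.$$

This implies (2.1). □

*Proof of Lemma 2.* For $1\le\ell\le j$, put $Y_{j,\ell}=X_j^2+2X_j(S_{j-1}-S_{j-\ell})$, so that $Y_{j,j}=S_j^2-S_{j-1}^2$. If $\ell\le\ell'\le\min(2\ell,j)$, Lemma 1 gives

$$|\mathbb E_0(Y_{j,\ell'}-Y_{j,\ell})|\le2\|\mathbb E_{j-\ell}X_j\|_\infty\,\mathbb E_0|S_{j-\ell}-S_{j-\ell'}|\le C\ell^{1/2-a}.$$

By repeated doubling, the bound $C\ell^{1/2-a}$ holds for all $\ell\le\ell'\le j$. In particular $\mathbb EY_{j,\ell}$, which does not depend on $j$, is within $C\ell^{1/2-a}$ of a limit $\sigma^2$. If $\ell\le(j+1)/2$, then (3.2) gives $|\mathbb E_0Y_{j,\ell}-\mathbb EY_{j,\ell}|\le C\ell j^{-b}$. Hence

$$\|\mathbb E_0Y_{j,j}-\sigma^2\|_\infty\le C(\ell^{1/2-a}+\ell j^{-b}).$$

The choice $\ell=\lceil j^{2b/(2a+1)}/2\rceil$ gives the stated bound. Summing in $j$ shows that $\sigma_n^2/n\to\sigma^2$. □

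*Proof of Theorem 1, items 1 and 2.* By Lemma 2, $\|\mathbb E_0S_m^2-m\sigma^2\|_\infty\le Cm^{1-\rho}$. Since $\rho<a-1/2$ and $\rho\le1/2$, we also have $\|\mathbb E_0S_m\|_\infty\le Cu_m\le Cm^{1/2-\rho}$. Apply Proposition 1 with $q=2$ and $\eta=\rho$. Replacing $\sigma\sqrt n$ by $\sigma_n$ costs $O(n^{-\rho})$, because their ratio is $1+O(n^{-\rho})$. □

### 3.2. Martingale approximation and third moments

Assume now that $\varphi_1(n)=O(n^{-a})$ with $a>1$. This holds in Theorem 2, and in Theorem 1 when $\rho>1/2$. As in Gordin (1969), put

$$Z_i=\sum_{j>i}\mathbb E_iX_j,\qquad M_m=S_m+Z_m-Z_0.$$

Then $Z_0$ is bounded, $\|\mathbb E_{-d}Z_0\|_\infty\le Cd^{1-a}$, and $M_m$ is a martingale with bounded stationary differences. It satisfies (2.1) by Lemma 1. With $\sigma^2=\mathbb EM_1^2$, both $S_n-M_n$ and $\sigma_n-\sigma\sqrt n$ are bounded. Thus

$$\Delta_n\le\sup_x|\mathbb P(M_n\le x\sigma\sqrt n)-\Phi(x)|+Cn^{-1/2}. \tag{3.3}$$

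Below, $\nu$ is a small positive exponent, which we decrease finitely many times. For $p\in\{1,2\}$ and $d=\lceil\sqrt m\rceil$, Lemma 1 gives

$$\begin{aligned}|\mathbb E_0(S_m^pZ_m)|&\le C\,\mathbb E_0|S_m^p-S_{m-d}^p|+Cd^{1-a}\,\mathbb E_0|S_{m-d}|^p\\&\le Cm^{p/2}\big(\sqrt{d/m}+d^{1-a}\big)\le Cm^{p/2-\nu}.\end{aligned} \tag{3.4}$$

Since $M_m^2-S_m^2=2S_m(Z_m-Z_0)+O(1)$ and $\mathbb E_0S_m$ is bounded, we get

$$\|\mathbb E_0(M_m^2-S_m^2)\|_\infty\le Cm^{1/2-\nu}. \tag{3.5}$$

**Lemma 3.** *Under the assumptions of Theorem 2, or those of Theorem 1 with $\rho>1/2$,*

$$\|\mathbb E_0M_m^2-m\sigma^2\|_\infty\le Cm^{1/2-\nu}\quad\text{for }m\in\mathbb D. \tag{3.6}$$

*If moreover $\varphi_3(n)=O(n^{-b'})$ for some $b'>0$, there is a real $\mu_3$ such that*

$$\|\mathbb E_0M_m^3-m\mu_3\|_\infty\le Cm^{1-\nu}\quad\text{for }m\in\mathbb D. \tag{3.7}$$

*Proof of (3.6).* In the setting of Theorem 1, use Lemma 2 and (3.5).

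In the setting of Theorem 2, the function $f(x)=\min(x^2,m^a)$ is $2m^{a/2}$-Lipschitz. Hence

$$\|\mathbb E_0f(S_{2m}-S_m)-\mathbb Ef(S_m)\|_\infty\le2m^{a/2}\,m\,\varphi_\infty(m)\le Cm^{1-a/2}.$$

By Lemma 1 and since $a>1$, replacing $f(x)$ by $x^2$ costs $O(1)$. With (3.5), this gives $\|\mathbb E_0(M_{2m}-M_m)^2-m\sigma^2\|_\infty\le Cm^{1/2-\nu}$. The increments of $M$ are conditionally orthogonal, so (3.6) follows by summing over dyadic blocks.

*Proof of (3.7).* We have $M_m^3-S_m^3=3S_m^2(Z_m-Z_0)+O(1+|S_m|)$. By (3.5) and (3.6), $\mathbb E_{-m}(S_m^2Z_0)=m\sigma^2\mathbb E_{-m}Z_0+O(\sqrt m)$. Together with (3.4), this yields

$$\|\mathbb E_{-m}(M_m^3-S_m^3)\|_\infty\le Cm^{1-\nu}. \tag{3.8}$$

Next, the martingale property and (3.6) give

$$\mathbb E_0\big(M_{2m}^3-M_m^3-M_m^3\circ T^m\big)=3\,\mathbb E_0\Big(M_m\big(\mathbb E_m(M_{2m}-M_m)^2-m\sigma^2\big)\Big)=O(m^{1-\nu}).$$

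Splitting repeatedly, we obtain for $L\le m$ in $\mathbb D$

$$\Big\|\mathbb E_0M_m^3-\sum_{0\le i<m/L}\mathbb E_0(M_L^3\circ T^{iL})\Big\|_\infty\le CmL^{-\nu}. \tag{3.9}$$

Taking expectations shows that $\mathbb E(M_L^3)/L$ is within $CL^{-\nu}$ of a limit $\mu_3$.

For $i\ge1$, (3.8) and (3.2) show that the term of index $i$ in (3.9) differs from $\mathbb EM_L^3$ by at most $C(L^{1-\nu}+L^3\varphi_3(iL))$. For $i=0$ the difference is at most $CL^3$. We may assume $b'<1$, and then

$$\|\mathbb E_0M_m^3-m\mu_3\|_\infty\le C(mL^{-\nu}+L^3m^{1-b'}).$$

Taking $L$ of order $m^{b'/4}$ gives (3.7), with a smaller $\nu$. □

*Proof of Theorem 1, items 3 and 4, and of Theorem 2.* Apply Proposition 1 to $M_m$ with $\eta=1/2+\nu$. Take $q=2$ for item 3, and $q=3$ in the other two cases. Lemma 3 gives (2.2), and we conclude by Remark 1 and (3.3). □

## 4. Examples

### 4.1. Example 1: a drift with a slowly changing sign

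**Theorem 3.** *Consider one of the two following settings.*

1. *Let $a>1/2$ and $0<b\le a$, and define $\rho$ by (3.1). We require that $\varphi_1(n)=O(n^{-a})$, and that $\varphi_k(n)=O(n^{-b})$ for every finite $k$.*
2. *Let $a>1/2$ and $\rho=a-1/2$. We require that $\varphi_\infty(n)=O(n^{-a})$.*

*If $\rho\le1/2$, there is an admissible sequence meeting these requirements such that, for all large $n$,*

$$\Delta_n\ge cn^{-\rho}\ \text{ if }\rho<1/2,\qquad\Delta_n\ge cn^{-1/2}\ln n\ \text{ if }\rho=1/2.$$

*This sequence is a causal function of an iid sequence, and takes its values in $\{-3,-1,1,3\}$.*

*Remark 5.* The proof gives the same lower bounds for the uniform distance from $S_n$ to any symmetric law, so no other choice of Gaussian variance helps. Also, every function on a finite set is Lipschitz. The bounds in setting 1 therefore hold for the usual uniform mixing coefficient between $\mathcal M_0$ and $k$ future variables.

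*Construction.* Take $\gamma=(a+1/2)/b$ in setting 1 and $\gamma=1$ in setting 2. In both cases $\gamma\ge1$ and $\gamma\rho=a-1/2$. For $\ell\in\mathbb D$, write $L=L(\ell)=\lceil\ell^\gamma\rceil$.

Let $\varepsilon_i,\varepsilon_i'$ be fair signs and $U_i$ be uniform on $[-1,1]$, all independent. Let $\theta\le1/2$ be a small absolute constant, to be fixed in Lemma 5, and define $\tau>0$ by $\tau\sum_{\ell\in\mathbb D}\ell^{1/2-a}=\theta$. Put

$$A_{i,\ell}=\sin\Big(\frac1{\sqrt\ell}\sum_{i-\ell\le m<i}\varepsilon_m\Big),\qquad B_{i,\ell}=\sin\Big(\frac1{\sqrt L}\sum_{i-2L\le m<i-L}\varepsilon_m'\Big),$$

$$\xi_i=\tau\sum_{\ell\in\mathbb D}\ell^{-a}A_{i,\ell}B_{i,\ell},\qquad\zeta_i=\operatorname{sign}(\xi_i-U_i),\qquad X_i=\varepsilon_i+\varepsilon_i'+\zeta_i.$$

Given $(\varepsilon,\varepsilon')$, the $\zeta_i$ are independent signs with means $\xi_i$, and $|\xi_i|\le1/2$. Hence $\sigma_n^2\ge3n/4$. Since $\xi_i$ is odd in $\varepsilon$, the sequence is centered. It is therefore admissible.

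**Lemma 4.** *The coefficients of this sequence meet the requirements of Theorem 3.*

**Lemma 5.** *If $\theta$ is small enough, then for $n\ge1$ and $0<t\le\theta/\sqrt n$,*

$$-\mathbb E\sin(tS_n)\ge c\,t^3n\sum_{\ell\in\mathbb D,\ L(\ell)\le n/4}\ell^{1/2-a}\sqrt{L(\ell)}.$$

*Proof of Lemma 4.* Let $\mathcal G=\sigma(\varepsilon_m,\varepsilon_m',U_m,m\le0)$, which contains $\mathcal M_0$. It suffices to show that the relevant conditional expectations given $\mathcal G$ are uniformly close to constants.

Deleting from $\xi_j$ the terms with $\ell\ge\lambda$ changes it by at most $C\lambda^{-a}$. For $j\ge1$, this changes $X_j$ with conditional probability at most $C\lambda^{-a}$ given $\mathcal G$. For $f\in\Lambda_1(\mathbb R^l)$, the conditional expectation of $f(X_{j_1},\dots,X_{j_l})$ thus changes by at most $Cl\lambda^{-a}$.

In setting 2, take $\lambda=n/2$. The modified sequence $(X_j)_{j\ge n}$ is independent of $\mathcal G$, so $\varphi_\infty(n)\le Cn^{-a}$.

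In setting 1, take $\lambda=n$ and work with the modified variables. For $j\ge n$, the remaining $A_{j,\ell}$ involve only $\varepsilon_1,\dots,\varepsilon_{j-1}$, and $\xi_j$ is odd in these signs. So $(\varepsilon_j,\varepsilon_j',\zeta_j)$ is uniform given $\mathcal G$, and $\varphi_1(n)\le Cn^{-a}$.

Now let $J\subset[n,\infty[$ have at most $k$ elements, and let $f\in\Lambda_1(\mathbb R^J)$ vanish at $0$. Then $f((X_j)_{j\in J})$ is a linear combination of at most $8^k$ monomials

$$\prod_{j\in J_1}\varepsilon_j\prod_{j\in J_2}\varepsilon_j'\prod_{j\in J_3}\zeta_j,\qquad J_1,J_2,J_3\subset J,$$

with coefficients bounded by $3k$. If $J_3$ is empty, the monomial is independent of $\mathcal G$. Otherwise, its conditional expectation given $\mathcal G$ and the whole sequence $\varepsilon'$ is

$$\prod_{j\in J_2}\varepsilon_j'\ \sum_{\boldsymbol\ell}c(\boldsymbol\ell)\prod_{j\in J_3}B_{j,\ell_j},\qquad c(\boldsymbol\ell)=\mathbb E\Big(\prod_{j\in J_1}\varepsilon_j\prod_{j\in J_3}\tau\ell_j^{-a}A_{j,\ell_j}\Big). \tag{4.1}$$

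Here $\boldsymbol\ell=(\ell_j)_{j\in J_3}$ has its entries in $\mathbb D\cap[1,n[$.

Given $r$ of the signs $\varepsilon_m$, the conditional expectation of $A_{j,\ell}$ has modulus at most $|\Sigma|/\sqrt\ell$, where $\Sigma$ is the sum of those lying in its window. Hence $|\mathbb E(A_{j,\ell}G)|\le\sqrt{r/\ell}$ whenever $|G|\le1$ and $G$ depends on at most $r$ signs. Apply this to a largest entry $\ell=\ell_{j_0}$, with $r\le k+\sum_{j\ne j_0}\ell_j\le2k\prod_{j\ne j_0}\ell_j$. We get

$$|c(\boldsymbol\ell)|\le\sqrt{2k}\ \ell^{-a-1/2}\prod_{j\ne j_0}\ell_j^{1/2-a}.$$

Since $a>1/2$, the terms of (4.1) with largest entry $\ell$ contribute at most $C_k\ell^{-a-1/2}$. Those with $2L(\ell)\ge n$ thus contribute at most $C_kn^{-(a+1/2)/\gamma}=C_kn^{-b}$ in total. The others involve only $(\varepsilon_m')_{m\ge1}$, and are independent of $\mathcal G$. Hence $\varphi_k(n)\le C_k(n^{-a}+n^{-b})$. □

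*Proof of Lemma 5.* In this proof, the constants implied by $O(\cdot)$ are absolute.

For a function $F$ of the signs $\varepsilon$, put $\nabla_mF=(F|_{\varepsilon_m=1}-F|_{\varepsilon_m=-1})/2$. If $G$ is centered and depends on finitely many signs, its martingale decomposition is $G=\sum_m\varepsilon_mw_m$, with $w_m=\mathbb E(\nabla_mG|\varepsilon_j,j<m)$. So, for bounded $F$,

$$\mathbb E(FG)=\sum_m\mathbb E(w_m\nabla_mF). \tag{4.2}$$

For $m$ in the window of $A_{i,\ell}$, we have

$$|\nabla_mA_{i,\ell}|\le\ell^{-1/2}\quad\text{and}\quad\mathbb E\nabla_mA_{i,\ell}=g_\ell\,\ell^{-1/2}, \tag{4.3}$$

where $g_\ell=\sqrt\ell\,\sin(\ell^{-1/2})\cos^{\ell-1}(\ell^{-1/2})\in[1/3,1]$. The same holds for $B_{i,\ell}$, with $\varepsilon'$ and $L$ in place of $\varepsilon$ and $\ell$.

Write $S_n=R+R'$, with $R=\sum_{i=1}^n(\varepsilon_i+\zeta_i)$ and $R'=\sum_{i=1}^n\varepsilon_i'$. For an array $\beta=(\beta_{i,\ell})$ of numbers in $[-1,1]$, let $\mathbb E_\beta$ refer to the model in which $B_{i,\ell}$ is replaced by $\beta_{i,\ell}$. Put $\Gamma(\beta)=\mathbb E_\beta\cos(tR)$. Changing $(\varepsilon,U)$ into $(-\varepsilon,-U)$ changes $R$ into $-R$, and therefore

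$$\mathbb E\sin(tS_n)=\mathbb E\big(\Gamma(B)\sin(tR')\big). \tag{4.4}$$

*Step 1: the derivatives of $\Gamma$.* Fix $\ell<i\le n$, and put $\widetilde R=R-\zeta_i$. Integrating in $U_i$ gives

$$\frac{\partial\Gamma}{\partial\beta_{i,\ell}}=-\tau\ell^{-a}\sin(t)\,\mathbb E(A_{i,\ell}F),\qquad F=\mathbb E_\beta(\sin(t\widetilde R)|\varepsilon).$$

For each $\ell'$, the variables $A_{j,\ell'}$ are centered, and two of them are independent at distance $\ell'$ or more. Hence $\|\sum_{j=1}^n\xi_j\|_2\le\theta\sqrt{2n}$, and $\mathbb E_\beta\widetilde R^2=O(n)$.

Let $1\le m\le n$, and let $\widetilde R^\pm$ be the values of $\widetilde R$ for $\varepsilon_m=\pm1$. Flipping $\varepsilon_m$ changes $A_{j,\ell'}$ for at most $\ell'$ indices $j$, each time by at most $2/\sqrt{\ell'}$. So it changes the sequence $(\xi_j)$ by at most $2\theta$ in $\ell^1$ norm, and $\mathbb E_\beta|\widetilde R^+-\widetilde R^--2|\le2\theta$. Moreover,

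$$\sin(t(\widetilde R^-+2))-\sin(t\widetilde R^-)=2\sin(t)\cos(t(\widetilde R^-+1)),$$

and $t^2\,\mathbb E_\beta(\widetilde R^-+1)^2=O(\theta^2)$. It follows that $\mathbb E|\nabla_mF-t|=O(\theta t)$.

The window of $A_{i,\ell}$ lies in $[1,n]$. By (4.2) and (4.3), $\mathbb E(A_{i,\ell}F)=t\sqrt\ell\,(g_\ell+O(\theta))$. Thus, uniformly in $\beta$,

$$\frac{\partial\Gamma}{\partial\beta_{i,\ell}}=-\tau t^2\ell^{1/2-a}(g_\ell+O(\theta))\quad\text{for }\ell<i\le n. \tag{4.5}$$

*Step 2: the covariance (4.4).* Apply (4.2) to the signs $\varepsilon'$, with $F=\Gamma(B)$ and $G=\sin(tR')$. Only the indices $1\le m\le n$ contribute. For these, $\nabla_mG=\sin(t)\cos(t(R'-\varepsilon_m'))$, so that $|w_m|\le t$ and $\mathbb E|w_m-t|=O(\theta t)$.

The variable $B_{i,\ell}$ depends on $\varepsilon_m'$ only if $L<i-m\le2L$. There are finitely many such pairs $(i,\ell)$ with $i\le n$, and all satisfy $i>\ell$. By (4.5) and the mean value theorem,

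$$\nabla_m\Gamma(B)=-\tau t^2\sum_{i\le n,\ \ell\in\mathbb D}\ell^{1/2-a}(g_\ell+O(\theta))\,\nabla_mB_{i,\ell}.$$

Let $K_\ell$ be the number of pairs $(m,i)\in[1,n]^2$ with $L<i-m\le2L$. Using (4.3) for $B_{i,\ell}$, we obtain

$$\mathbb E\sin(tS_n)=-\tau t^3\sum_{\ell\in\mathbb D}\ell^{1/2-a}L^{-1/2}K_\ell\,\big(g_\ell g_L+O(\theta)\big).$$

Fix $\theta$ so that the last factor is always at least $1/10$. Since $K_\ell\ge nL/2$ when $L\le n/4$, the lemma follows. □

*Proof of Theorem 3.* Let $\psi$ be a smooth probability density with compact support in $]0,\theta[$, and put $h(x)=\int\psi(u)\sin(ux)\,du$. This is an odd Schwartz function, so its integral against any symmetric law vanishes. Integration by parts and Lemma 5 give

$$\|h'\|_1\,\Delta_n\ge|\mathbb Eh(S_n/\sqrt n)|\ge\frac c{\sqrt n}\sum_{\ell\in\mathbb D,\ L(\ell)\le n/4}\ell^{\gamma(1/2-\rho)}.$$

The last sum is of order $n^{1/2-\rho}$ if $\rho<1/2$, and of order $\ln n$ if $\rho=1/2$. □

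### 4.2. Example 2: two points in the future are not enough

**Theorem 4.** *There is a stationary ergodic sequence of pairwise independent fair signs such that $\varphi_2(n)=0$ for $n\ge3$ and*

$$\limsup_{n\to\infty}\frac{\sqrt n}{\ln n}\,\Delta_n>0.$$

We shall use the following case of Theorem 2 in Bolthausen (1982). If $W_n$ is a sum of $n\ge2$ martingale differences bounded by $K$, with conditional variances equal to one, then

$$\sup_x|\mathbb P(W_n\le x\sqrt n)-\Phi(x)|\le C_K\,n^{-1/2}\ln n. \tag{4.6}$$

*Remark 6.* Theorem 4 shows that item 3 of Theorem 1 cannot be improved. Bolthausen proved that (4.6) is optimal by steering the conditional third moments of a martingale that depends on $n$. We borrow this idea. Here the steering must be stationary, so it cannot refer to the time at which the sum starts. We hide it from $\varphi_2$ by means of Bernstein's three pairwise independent signs.

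Let $\mathcal K$ be the set of stationary laws of sequences $\omega_u=(\varepsilon_u,\varepsilon_u',\kappa_u)\in\{-1,1\}^3$, $u\in\mathbb Z$, such that $(\varepsilon_u,\varepsilon_u')$ is uniform given $\kappa_u$ and $(\omega_j)_{j<u}$. Put

$$Y_u=(\varepsilon_u+\varepsilon_u'+\kappa_u\varepsilon_u\varepsilon_u')/\sqrt3,\qquad W_n=Y_1+\dots+Y_n.$$

Under the same conditioning, the first three moments of $Y_u$ are $0$, $1$ and $2\kappa_u/\sqrt3$. Let $p_s$ be the density of $\mathcal N(0,s)$, and put

$$v=\lceil\sqrt n\rceil,\qquad H_n=\sum_{j=0}^{n-1}p_{v+j}''(W_{n-1}-W_j).$$

Since $\|p_s''\|_\infty\le Cs^{-3/2}$, we have $|H_n|\le1$ for large $n$.

**Lemma 6.** *There is $c_0>0$ such that, with $\lambda_n=c_0n^{-1/2}\ln n$, the following hold uniformly over $\mathcal K$.*

1. *$\mathbb E\,\Phi(W_n/\sqrt v)-1/2=3^{-3/2}\,\mathbb E(\kappa_nH_n)+O(n^{-1/2})$.*
2. *$\mathbb E|H_n|\ge8\lambda_n$ for large $n$.*
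3. *$\mathbb P(|H_n|>\lambda_n)$ tends to zero.*

*Proof of 1.* Put $f_s(x)=\Phi(x/\sqrt s)$. Then $f_{s+1}(x)=\mathbb Ef_s(x+N_1)$, $f_s'''=p_s''$ and $\|f_s^{(4)}\|_\infty\le Cs^{-2}$. With $s=v+n-k$, Taylor's formula gives

$$\mathbb Ef_s(W_k)-\mathbb Ef_{s+1}(W_{k-1})=3^{-3/2}\,\mathbb E\big(\kappa_kp_s''(W_{k-1})\big)+O(s^{-2}).$$

By stationarity, $(\kappa_k,W_{k-1})$ has the law of $(\kappa_n,W_{n-1}-W_{n-k})$. Sum over $1\le k\le n$. The left-hand sides telescope, and the errors add up to $O(1/v)$.

*Proof of 2.* Let $\Lambda\ge2$ be an integer. For $r\in\mathbb D$ with $n^{1/3}\le r\le n^{2/5}$, consider the events

$$G_r=\{|W_j+j/r|\le r\text{ for }0\le j\le\Lambda r^2\},\qquad G_r'=G_r\cap\{3r\le W_{n-1}<6r\}.$$

For large $n$ we have $v\le r^2$ and $\Lambda r^2\le n/2$. On $G_r'$, for $j\le\Lambda r^2$, the number $x_j=W_{n-1}-W_j$ lies in $[2r+j/r,\,7r+j/r]$, so that $x_j^2\ge4(v+j)$.

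Now $p_s''(x)=(x^2-s)s^{-2}p_s(x)$. Hence, on $G_r'$, all the terms of $H_n$ with $j\le\Lambda r^2$ are positive. Each term with $r^2\le j\le2r^2$ is at least $c_1r^{-3}$, for an absolute constant $c_1>0$. The terms with $j>\Lambda r^2$ have total modulus at most $C/(r\sqrt\Lambda)$. Fixing $\Lambda$ large, we get $H_n\ge c_1/(2r)$ on $G_r'$.

As $r\to\infty$, along any sequence of laws in $\mathcal K$, the process $(W_{\lfloor r^2t\rfloor}/r)_{t\le\Lambda}$ converges to Brownian motion. This is the invariance principle for martingale arrays with negligible increments and deterministic conditional variances (Hall and Heyde (1980), Chapter 4). Wiener measure charges every open tube around the path $t\mapsto-t$. So $\mathbb P(G_r)\ge c$ for large $r$, uniformly over $\mathcal K$.

On $G_r$ we have $|W_{\Lambda r^2}|\le(\Lambda+1)r=o(\sqrt n)$. Applying (4.6) conditionally on $(\omega_j)_{j\le\Lambda r^2}$ gives, for large $n$,

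$$\mathbb P(G_r')\ge\mathbb P(G_r)\,\frac{cr-C\ln n}{\sqrt n}\ge\frac{c'r}{\sqrt n}.$$

The events $G_r'$ are disjoint, and their number is of order $\ln n$. Each contributes at least $c/\sqrt n$ to $\mathbb E|H_n|$. This proves item 2 for $c_0$ small enough.

*Proof of 3.* Put $m=\lceil n/\ln n\rceil$ and $y=\sqrt n\,(\ln n)^{-1/3}$. By (4.6) and Doob's inequality, the event $\{|W_{n-1}|\ge2y,\ \max_{j\le m}|W_j|\le y\}$ has probability at least $1-C(\ln n)^{-1/3}$. Since $\sup_s|p_s''(x)|\le C|x|^{-3}$, on this event

$$|H_n|\le C(my^{-3}+m^{-1/2})\le Cn^{-1/2}\sqrt{\ln n}=o(\lambda_n).\qquad\square$$

*Proof of Theorem 4.* Put $\widehat H_n=H_n\circ T^{-n}$, which is a function of $\omega_{1-n},\dots,\omega_{-1}$. By item 3 of Lemma 6, we can choose large integers $n_1<n_2<\cdots$ such that the events $E_i=\{|\widehat H_{n_i}|>\lambda_{n_i}\}$ satisfy

$$\sum_{i>j}\ \sup_{\mathcal K}\mathbb P(E_i)\le\lambda_{n_j}\quad\text{for every }j.$$

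Fix $J$. Set $\kappa_0=\operatorname{sign}\widehat H_{n_i}$, where $i\le J$ is the largest index such that $E_i$ occurs, and set $\kappa_0=1$ if there is none. Use the shifted rule at every time $u$, with fresh fair signs $\varepsilon_u,\varepsilon_u'$. This defines a Markov chain of finite order on a finite set. It has a stationary law, which belongs to $\mathcal K$.

For $j\le J$, we have $\kappa_0=\operatorname{sign}\widehat H_{n_j}$ on $E_j\setminus\bigcup_{i>j}E_i$. Hence

$$\mathbb E\big(|\widehat H_{n_j}|-\kappa_0\widehat H_{n_j}\big)\le2\lambda_{n_j}+2\sum_{i>j}\mathbb P(E_i)\le4\lambda_{n_j}. \tag{4.7}$$

Among stationary laws, $\mathcal K$ is defined by countably many identities $\mathbb Eg=0$. Here $g$ is the product of $\varepsilon_0$, $\varepsilon_0'$ or $\varepsilon_0\varepsilon_0'$ with the indicator of a cylinder in $(\kappa_0,\omega_{-1},\omega_{-2},\dots)$. So $\mathcal K$ is weakly compact. A limit point as $J\to\infty$ is a law $\mathbb P\in\mathcal K$ satisfying (4.7) for every $j$.

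For each such $g$, the variables $g\circ T^u$ are bounded martingale differences, so their averages tend to zero almost surely. Almost every ergodic component of $\mathbb P$ therefore belongs to $\mathcal K$. The integrand in (4.7) is nonnegative. By Fatou's lemma, some ergodic component in $\mathcal K$ makes the left-hand side of (4.7) at most $5\lambda_{n_j}$ for infinitely many $j$. We work under this component.

By items 1 and 2 of Lemma 6, for infinitely many $n$,

$$\sup_x|\mathbb P(W_n\le x\sqrt n)-\Phi(x)|\ge\mathbb E\,\Phi(W_n/\sqrt v)-\frac12\ge\frac{\lambda_n}{\sqrt3}-\frac C{\sqrt n}. \tag{4.8}$$

Finally, put $(X_{3u-2}',X_{3u-1}',X_{3u}')=(\varepsilon_u,\varepsilon_u',\kappa_u\varepsilon_u\varepsilon_u')$ and $X_i=X_{i+\vartheta}'$, where $\vartheta$ is independent and uniform on $\{0,1,2\}$. The sequence $(X_i)$ is a factor of a tower of height three over an ergodic system, so it is stationary and ergodic.

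Let $j_1<j_2$. Given $\vartheta$ and the triples preceding the one that contains $X_{j_1}$, the pair $(X_{j_1},X_{j_2})$ is uniform on $\{-1,1\}^2$. Hence the $X_i$ are pairwise independent, and $\sigma_n^2=n$. If $j_1\ge3$, this conditioning determines $(X_i)_{i\le0}$, so $\varphi_2(3)=0$. Since $|S_{3n}-\sqrt3\,W_n|\le4$, the theorem follows from (4.8). □

*Proof of Corollary 1.* Sufficiency follows from item 4 of Theorem 1 with $a=b=b'$, and from Theorem 2. For necessity when $3\le k<\infty$, use setting 1 of Theorem 3 with $a=b=(1+\sqrt2)/2$. When $k=\infty$, use setting 2 with $a=1$. In both cases $\rho=1/2$, and the same examples cover all smaller exponents. When $k\le2$, use Theorem 4. □
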